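\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\SU}{\textsc{Sink-USO}}
\newcommand{\SC}{\textsc{Sink-or-Clash}}
\newcommand{\cls}[1]{\texttt{#1}}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\low}{low}

\title{A Black-Box Separation of the Promise and Non-Promise Versions\\ of Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unique sink orientation (USO) directs the edges of a hypercube so that every face has exactly one sink. The search for the global sink comes in two versions. In \SU{}, the input is promised to be a USO. In \SC{}, the input is arbitrary, and one must find a sink or two vertices that violate the USO property. Marques asked whether the second version is strictly harder.

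We prove that it is, in the sense of black-box reductions. For deterministic algorithms, calls to \SU{}, or to any black-box \cls{TFNP} problem under the promise of a unique solution, lower the query complexity of a total search problem with efficiently verifiable solutions at most polynomially. For randomized and quantum algorithms, \SC{} on the $n$-cube has cost $n^{\Omega(\log n/\log\log n)}$ even in the presence of such calls.

We then construct an oracle relative to which every \cls{TFNP} problem is solvable in polynomial time on its instances with a unique solution, while \SC{} has no polynomial-time quantum algorithm. Relative to this oracle, \cls{UPPAD} is easy and both \cls{UEOPL} and \cls{PPAD} are hard, which answers a question of Ghosh, Goldberg and Hollender. We do not decide whether the two versions have different deterministic query complexities in the same dimension.
\end{abstract}

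\section{Introduction}

Unique sink orientations arose in the study of the P-matrix linear complementarity problem \cite{StW}, and Szab\'o and Welzl \cite{SW} introduced the query model in which they are usually studied. An algorithm asks for the directions of the edges at a vertex, and its goal is to find the global sink. This problem, \SU{}, is a promise problem: nothing is required of the algorithm when the orientation is not a USO.

To place the problem in \cls{TFNP}, one removes the promise and accepts a proof of its failure as a solution. The shortest such proof is a pair of vertices called a \emph{clash}. The resulting total problem, \SC{}, lies in \cls{UEOPL} \cite{FGMS}, and hence in \cls{PPAD} and \cls{PLS}. Marques \cite{M} studied what this change costs. He adapted the classical algorithms to \SC{} and showed that the deterministic query complexities of the two versions agree up to dimension $4$, whereas the randomized ones already differ in small dimensions. He left open whether \SC{} is strictly harder, and suggested that accepting larger violations might make it easier. Since then, Balig\'acs, Disser and Mosis \cite{BDM} have proved that \SU{} needs $n^{\Omega(\log n)}$ queries. This bound holds for both versions, so it does not distinguish them.

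We compare the versions by asking whether a solver for the promise problem helps with the total one. The solver may be called adaptively, on cubes of any dimension, and on inputs that break the promise, where its answer is arbitrary. The last point is the main difficulty. A reduction that always keeps the promise is easy to rule out. A general reduction, however, can test the answer it receives, and a wrong answer tells it that a clash exists in a cube of its own design.

The same question is open for the surrounding classes. Ghosh, Goldberg and Hollender \cite{GGH} introduced \cls{UPPAD}, the class defined by \textsc{End-of-Line} under the promise of a unique solution. They showed that it captures bimatrix games with a unique Nash equilibrium. They asked for a black-box separation of \cls{UPPAD} from \cls{PPAD}, and noted that it is unclear whether \cls{UEOPL} is contained in \cls{UPPAD}.

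The closest earlier separations concern the hypothesis Q$'$ of Fenner, Fortnow, Naik and Rogers \cite{FFNR}. It says that the first bit of some solution of any \cls{TFNP} problem can be computed in polynomial time, and it implies that instances with a unique solution are easy. An oracle for which Q$'$ holds and \cls{TFNP} is hard was recently constructed in \cite{QQ}. The paper \cite{Few} extends this to quantum hardness and relates Q$'$ to problems with few solutions. The hard problem of \cite{QQ} asks for a string of a given length in the oracle, and is total only because the oracle is built to contain one. To our knowledge, neither paper gives hardness for a standard subclass of \cls{TFNP}. Barriers to obtaining hard problems with few solutions from cryptographic primitives were proved by Rosen, Segev and Shahaf \cite{RSS}.

Section~\ref{sec:prelim} defines the problems and the model. We replace the promise solver by a stronger device, a \emph{gate}, which returns one bit of some solution of a total problem.

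In Section~\ref{sec:det}, we show that gates do not help deterministic algorithms. If a total search problem whose solutions can be checked with $\nu$ queries is solvable with gates at cost $c$, then it is solvable with $2(c+\nu)^3$ ordinary queries (Theorem~\ref{thm:det}). So the only problems in black-box \cls{TFNP} that reduce deterministically to \SU{} are those that are already easy.

The next two sections treat randomized and quantum algorithms. In Section~\ref{sec:chains}, we construct a random USO that can be learned only one step at a time, over superpolynomially many steps. In Section~\ref{sec:planting}, we corrupt this USO in places that are hard to find, so that every gate has a correct answer that reveals only a few further steps. This gives a lower bound of $n^{\Omega(\log n/\log\log n)}$ (Theorem~\ref{thm:quantum} and Corollary~\ref{cor:quantum}). It holds even if the larger violations proposed in \cite{M} are accepted.

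Finally, in Section~\ref{sec:oracle}, we construct an oracle relative to which Q$'$ holds and \SC{} is hard for quantum algorithms (Theorem~\ref{thm:oracle}). Thus no relativizing argument can turn a polynomial-time algorithm for \SU{} into one for \SC{}. The same oracle settles both questions from \cite{GGH} in the black-box setting.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\oplus$ for bitwise XOR. The \emph{weight} of a bitstring is its number of ones, and $e_i$ is the $i$th unit vector. Logarithms have base $2$. For a sequence $\xi_1,\xi_2,\dots$, the prefixes ending at $\tau$ and at $\tau-1$ are written $\xi_{\le\tau}$ and $\xi_{<\tau}$. All probability spaces are finite, and we condition only on events of positive probability.

\subsection{Unique Sink Orientations}

An \emph{outmap} of the $n$-cube is any function $s\colon\{0,1\}^n\to\{0,1\}^n$. We read $s(u)_i=1$ as saying that the edge at $u$ in dimension $i$ is outgoing, and we call $u$ a \emph{sink} if $s(u)=0^n$. An outmap is a \emph{USO} if it describes an orientation in which every face has exactly one sink.

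\begin{definition}[Type and Clash]
The \emph{type} of a vertex $u$ is $u\oplus s(u)$. Two distinct vertices are \emph{separated} if they differ in a bit at which their types agree. Otherwise, they form a \emph{clash}.
\end{definition}

Being separated means that $u_i\ne v_i$ and $s(u)_i\ne s(v)_i$ for some $i$, so this is the usual notion of a clash.

\begin{theorem}[{\cite[Lemma 2.3]{SW}}]\label{thm:SW}
An outmap is a USO if and only if it has no clash.
\end{theorem}

\begin{problem}[\SU{}]
Given an outmap that is promised to be a USO, find its sink.
\end{problem}

\begin{problem}[\SC{}]
Given an arbitrary outmap, find a sink or a clash.
\end{problem}

As in \cite{M}, the deterministic query complexities of these problems are $q(n)$ and $t(n)$, where the vertices of the solution must be queried. We have $t(n)\ge q(n)\ge n^{\Omega(\log n)}$ by \cite[Theorem 2]{BDM}. Our lower bounds allow a wider range of solutions.

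\begin{definition}[Witness]
A set $U$ of vertices is a \emph{witness} for an outmap $s$ if it contains a sink, or if no USO agrees with $s$ on $U$.
\end{definition}

Sinks and clashes are witnesses, and so are the $k$-certificates of \cite{M}.

\subsection{Reductions to a Promise Problem}

Fix a finite set of \emph{positions}, each with a finite set of possible values. An \emph{input} assigns a value to every position. For an outmap, the positions are the vertices. A search problem is \emph{total} if every input has a solution, and it is \emph{$\nu$-verifiable} if each candidate solution can be checked by a decision tree of depth $\nu$.

\begin{definition}[Gate]
A \emph{term} is a partial assignment together with a \emph{label} in $\{0,1\}$. A \emph{gate} is a set of terms such that every input contains at least one of them. Its \emph{width} is the largest number of positions in one of its terms, and is taken to be at least $1$. An answer $b$ to the gate is \emph{legal} for an input if the input contains a term of the gate with label $b$.
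\end{definition}

An \emph{algorithm with gates} may query a position at cost $1$, or any gate at a cost equal to its width. Computation is free. The algorithm must be correct, and respect its cost bound, for every input and every legal assignment of answers to the gates.

In a black-box reduction, an instance of the target problem is described by decision trees, one for each of its positions, that query the original input. Gates can answer all such calls.

\begin{lemma}\label{lem:call}
Let $\Pi$ be a total, $\nu$-verifiable search problem whose solutions are $m$-bit strings. Consider an instance of $\Pi$ described by decision trees of depth $d$. There are $m$ gates of width at most $\nu d$ whose legal answers spell out the solution whenever the instance has exactly one.
\end{lemma}
\begin{proof}
For each candidate $y$, composing its verifier with the given trees yields a decision tree of depth at most $\nu d$. The terms of the $i$th gate are the accepting paths of all these trees, where the paths for $y$ have label $y_i$. Every input contains such a path, because $\Pi$ is total. If $y$ is the only solution, then $y_i$ is the only legal answer.
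\end{proof}

On a USO, the only solution of \SC{} is the sink. Hence a call to \SU{} on an $m$-cube described by trees of depth $d$ can be answered at cost $O(md)$. Lower bounds for algorithms with gates therefore apply to adaptive reductions to \SU{}, including those that break the promise.

\section{Deterministic Reductions}\label{sec:det}

The following simulation is a sunflower argument, in the spirit of the decision tree argument of Blum and Impagliazzo \cite{BI}. It may give illegal answers on the actual input. These answers will be legal on a second input that the algorithm cannot tell apart from the first.

\begin{theorem}\label{thm:det}
If a total, $\nu$-verifiable search problem is solved by a deterministic algorithm with gates at cost $c$, then it is solved, and the solution verified, by a decision tree of depth at most $2(c+\nu)^3$.
\end{theorem}
\begin{proof}
Let $C=c+\nu$. We let the algorithm finish by verifying its output with ordinary queries, so its cost is at most $C$. We simulate it on an input $x$, and denote by $Q$ the set of positions that the simulation has read so far. Ordinary queries are answered from $x$, and a repeated gate receives its earlier answer.

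Consider a new gate of width $w$. Call one of its terms \emph{live} if it agrees with $x$ on $Q$, and call its set of positions outside $Q$ its \emph{remainder}. We repeat the following until an answer is given.
\begin{enumerate}
\item If a live term has an empty remainder, answer with its label.
\item Otherwise, take a maximal family of live terms with pairwise disjoint remainders. If it has at least $2C-1$ members, then $C$ of them have the same label. Record these $C$ terms and answer with that label.
\item Otherwise, read all the remainders in the family.
\end{enumerate}
By maximality, step 3 shortens the remainder of every term that stays live. A live term always exists, since $x$ contains a term of the gate. So step 3 occurs at most $w$ times, and the gate is answered after reading at most $2Cw^2$ positions.

We claim that every initial part of the simulated run with cost at most $C$ is a legal run on some input $x'$. Start with the partial assignment formed by the ordinary queries and the terms used in step 1. It agrees with $x$. Now go through the gates answered in step 2, from the last to the first. When we reach a gate, fewer than $C$ positions have been assigned, so one of its $C$ recorded terms has a remainder that avoids them. We add this term.

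No conflict arises. The other positions of the term were in $Q$ when it was recorded, and the term agrees with $x$ on them. Any position assigned a value different from that of $x$ lies in a remainder recorded later, and hence outside that set $Q$. At the end, any completion $x'$ of the partial assignment proves the claim.

It follows by induction that the simulated run never exceeds cost $C$, and that its output is a solution for some such $x'$. The final verification receives the same answers on $x$ and $x'$, so the output is also a solution for $x$. The widths and the ordinary queries add up to at most $C$, so at most $2C^3$ positions are read.
\end{proof}

\begin{corollary}
A deterministic algorithm with gates for \SC{} has cost at least $(t(n)/2)^{1/3}-2$. If it may instead output any witness with at most $\nu$ vertices, its cost is at least $(q(n)/2)^{1/3}-\nu$. For polynomial $\nu$, both bounds are $n^{\Omega(\log n)}$.
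\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:det}. For the second bound, note that every witness for a USO contains its sink.
\end{proof}

\section{Chains of Unique Sink Orientations}\label{sec:chains}

The input $x'$ in the last proof depends on the gates that were queried, so the proof says nothing about an algorithm that chooses its gates at random. For such algorithms we need a hard distribution with additional structure. The following notion is modelled on the zero-chains used for lower bounds in optimization \cite{CDHS}.

\begin{definition}[Chain]
Let $X$ be a random assignment to a set of positions. A \emph{chain} for $X$ with \emph{length} $N$ and \emph{error} $\eta$ consists of random variables $\xi_1,\dots,\xi_N$ and assignments $X_1,\dots,X_N$, called \emph{predictions}, such that $X_\tau$ is determined by $\xi_{\le\tau}$ and
\[
\Pr[X(v)\ne X_\tau(v)\mid \xi_{<\tau}]\le\eta
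\]
for every position $v$, every $\tau\in[N]$ and every value of $\xi_{<\tau}$.

An \emph{$(n,N,D,\eta)$-chain} is a random USO $X$ of the $n$-cube, with a chain of length $N$ and error $\eta$ in which every $X_\tau(v)$ has weight at least $D$. The predictions need not be USOs.
\end{definition}

Informally, a query chosen with knowledge of $\tau-1$ steps can be answered from $\tau$ steps. We build long chains by repeatedly trading outdegree for length. This scheme, with random groups of coordinates of which the first matching one starts the next phase, is that of Balig\'acs, Disser and Mosis \cite{BDM}. We need the chain property, which their theorem does not state, so we give a self-contained construction. It uses majority registers in place of their certified edges, and loses a factor of $\log\log n$ in the exponent.

\subsection{Construction}

Fix positive integers $\lambda$ and $m$, and let $L=2\lambda+1$. Suppose that we have an $(n,N,D,\eta)$-chain such that $g=D/\lambda$ is an integer, $g$ divides $n$, and $g\ge m$. The new cube consists of an ordered list of $3n$ \emph{registers} of $L$ bits each. A \emph{key} is a string in $\{0,1\}^L$ of weight exactly $\lambda+1$, and $\maj$ denotes the majority bit.

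\begin{observation}\label{obs:key}
Let $z$ be a key, let $x\in\{0,1\}^L$ with $x\ne z$, and let $b\ne\maj(x)$. Then $x$ differs from $z$ in a bit where $z$ has value $b$. Indeed, if $b=1$, then $x$ has fewer ones than $z$. If $b=0$, then $x$ has at least as many ones as $z$, and so it has a one where $z$ has a zero.
\end{observation}

There are $m$ \emph{phases}. The \emph{data} of a phase consist of
\begin{itemize}
\item a copy of the given chain, whose USO we call $f$;
\item uniformly random keys $z_1,\dots,z_n$;
\item a uniformly random partition of $[n]$ into \emph{groups} $J_1,\dots,J_g$ of size $n/g$.
\end{itemize}
All these choices, within a phase and across phases, are independent.

For $a\in[m+1]$ and a list $\Lambda$ of registers, we define an outmap $s^{a,\Lambda}$ on the bits of $\Lambda$ by giving the type of each vertex $x$. If $a=m+1$ or $|\Lambda|<n$, every type is zero. Otherwise, we use the data of phase $a$. The first $n$ registers of $\Lambda$ are \emph{active}, with contents $x_1,\dots,x_n$, and the others are \emph{spare}. A group $J$ \emph{matches} if $x_i=z_i$ for all $i\in J$.

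\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item Some group matches, and we say that $x$ is \emph{accepted}. Let $J_j$ be the first such group. The registers $i\in J_1\cup\dots\cup J_j$ are \emph{consumed} and get type $z_i$. The list $\Lambda'$ of all other registers gets the type given by $s^{a+1,\Lambda'}$.

\item No group matches, and we say that $x$ is \emph{rejected}. Consider the face of the $n$-cube in which coordinate $i$ is free if $x_i=z_i$, and is fixed to $\maj(x_i)$ otherwise. Let $y$ be the sink of this face under $f$, and let $c=y\oplus f(y)$. Let $B_i$ be the set of bits where $z_i$ has value $c_i$.

Register $i$ is \emph{exposed} if $f(y)$ is zero on the entire group of $i$, and $x_i$ agrees with $z_i$ on $B_i$. An exposed register gets type $z_i$. Every other active register gets the type that is constantly $c_i$. Spare registers get type zero.
\end{enumerate}

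Two facts about Case 2 will be used repeatedly. First, the type of register $i$ equals $c_i$ on $B_i$, whether or not it is exposed. Second, if $f(y)_i=1$, then coordinate $i$ is fixed, so $x_i\ne z_i$ and $\maj(x_i)=y_i\ne c_i$. In that case register $i$ is not exposed, and by Observation~\ref{obs:key}, $x_i$ differs from $z_i$ somewhere in $B_i$.

\begin{lemma}\label{lem:reject}
If $x$ is rejected, then every group contains a bit at which $x$ differs from the key and the type of $x$ equals the key. In particular, $x$ has at least $g$ outgoing edges.
\end{lemma}
\begin{proof}
If $f(y)_i=1$ for some $i$ in the group, the two facts give such a bit in $B_i$. Otherwise, choose $i$ in the group with $x_i\ne z_i$. If register $i$ is exposed, any bit where $x_i$ and $z_i$ differ will do. If it is not, they differ in a bit of $B_i$.
\end{proof}

\begin{lemma}\label{lem:uso}
Every $s^{a,\Lambda}$ is a USO.
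\end{lemma}
\begin{proof}
We use downward induction on $a$. The claim is clear when all types are zero. Otherwise, by Theorem~\ref{thm:SW}, it suffices to separate any two distinct vertices $x$ and $x'$. Primed symbols refer to $x'$.

\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item Both are accepted, with first matching groups $J_j$ and $J_{j'}$, where $j\le j'$. Their types agree on $J_1\cup\dots\cup J_j$, so we are done if they differ there. If they do not, then $j=j'$, and the induction hypothesis applies to the other registers.

\item The vertex $x$ is rejected and $x'$ is accepted. On its first matching group, both $x'$ and its type equal the keys. Lemma~\ref{lem:reject} gives a separating bit in this group.

\item Both are rejected and $y=y'$, so that $c=c'$. A difference in a spare register separates them, so assume that $x_i\ne x_i'$ for an active register $i$. If it is exposed for both vertices or for neither, its two types are equal. If it is exposed only for $x$, say, then $x_i$ agrees with $z_i$ on $B_i$ and $x_i'$ does not. This gives a separating bit in $B_i$.

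\item Both are rejected and $y\ne y'$. As $f$ is a USO, there is an $i$ with $y_i\ne y_i'$ and, say, $f(y)_i=1$ and $f(y')_i=0$. Then $c_i=c_i'$, and register $i$ is not exposed for $x$. If it is exposed for $x'$, then $x_i'$ agrees with $z_i$ on $B_i$ and $x_i$ does not, which separates the vertices. Otherwise, the two types of register $i$ are equal, and it remains to see that $x_i\ne x_i'$. This holds because either $x_i'=z_i\ne x_i$, or $\maj(x_i')=y_i'\ne y_i=\maj(x_i)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Length of the Chain}

\begin{lemma}\label{lem:amplify}
Let $X=s^{1,\Lambda}$, where $\Lambda$ lists all $3n$ registers. Then $X$ forms a $(3nL,\ mN,\ g,\ \eta+2n2^{-\lambda})$-chain.
\end{lemma}
\begin{proof}
The steps are the pairs $(a,\tau)\in[m]\times[N]$, in lexicographic order. For $\tau<N$, step $(a,\tau)$ reveals the variable $\xi^a_\tau$ of the chain of phase $a$. Step $(a,N)$ reveals all data of phase $a$. Before step $(a,\tau)$, we therefore know exactly the data of the earlier phases and $\xi^a_{<\tau}$. Condition on these, and fix a vertex $x$. The earlier phases determine whether the evaluation of $X(x)$ reaches phase $a$ with at least $n$ registers, and which registers remain if it does.

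Suppose that it does not. Then $X(x)$ is known, and we use it as the prediction. If $x$ was rejected in an earlier phase, this value has weight at least $g$ by Lemma~\ref{lem:reject}. Otherwise, fewer than $n$ registers were left, so more than $2g$ groups were consumed. At most $m\le g$ of them matched, and each of the others contains an outgoing edge. Again the weight is at least $g$.

Now suppose that it does. Let $x_1,\dots,x_n$ be the contents of the active registers, and let $y_i=\maj(x_i)$. Let $f_\tau$ be the prediction of the chain of phase $a$, and put $c=y\oplus f_\tau(y)$. We predict the known types on the consumed registers, the constant type $c_i$ on active register $i$, and type zero on the spare registers. For at least $D\ge g$ indices $i$ we have $c_i\ne\maj(x_i)$, and each of these registers contains a predicted outgoing edge.

This prediction is correct unless one of three events occurs.
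\begin{itemize}
\item Some $x_i$ equals $z_i$. There are at least $2^\lambda$ keys, so this has probability at most $n2^{-\lambda}$.
\item We have $f(y)\ne f_\tau(y)$. This has probability at most $\eta$.
\item The string $f_\tau(y)$ is zero on some group. The partition is independent of $f_\tau$, so this has probability at most $g(1-D/n)^{n/g}\le ge^{-\lambda}\le n2^{-\lambda}$.
\end{itemize}
Indeed, outside these events $x$ is rejected, its face is the single vertex $y$, and no register is exposed.
\end{proof}

\begin{theorem}\label{thm:chain}
For all large $n$, there is an $(n,N,1,\eta)$-chain with
\[
\log N=\Theta\!\left(\frac{\log^2 n}{\log\log n}\right)\qquad\text{and}\qquad \eta\le 2^{-(\log^3 n)/2}.
\]
\end{theorem}
\begin{proof}
Put $\lambda=\lceil\log^3 n\rceil$, $m=\lfloor\sqrt n/4\rfloor$ and $k=\lfloor \log n/(2\log(9\lambda^2))\rfloor$. For $0\le j\le k$, let $D_j=m\lambda^{k-j}$ and $n_j=4D_0(3L)^j$. Then $n_k\le 4m(9\lambda^2)^k\le n$.

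To start, let $\xi_1\in\{0,1\}^{n_0}$ be uniform, and let $X(v)=v\oplus\xi_1$. Predict $X(v)$ if its weight is at least $D_0=n_0/4$, and the all-ones string otherwise. By Hoeffding's inequality, this is an $(n_0,1,D_0,2^{-\lambda})$-chain, as $e^{-n_0/8}\le2^{-\lambda}$.

For $j<k$, the integer $D_j/\lambda=D_{j+1}$ is at least $m$ and divides $n_j$. So we may apply Lemma~\ref{lem:amplify} $k$ times. The result has dimension $n_k$, length $N=m^k$, predictions of weight at least $m$, and error at most $(1+2kn)2^{-\lambda}$. Finally, add $n-n_k$ coordinates of type zero to the USO and to its predictions.
\end{proof}

\section{Randomized and Quantum Reductions}\label{sec:planting}

\subsection{Layers of Gates}

For the oracle in Section~\ref{sec:oracle}, gates must be able to read the answers of other gates. We allow this from the start.

\begin{definition}[Layered System]
A \emph{system with $h$ layers} consists of a set $P_0$ of input positions and finite sets $P_1,\dots,P_h$ of gates. Each gate is also a position, with values $0$ and $1$. The terms of a gate in $P_j$ assign at most $w_j$ positions, all in $P_0\cup\dots\cup P_{j-1}$.

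A \emph{world of depth $j$} assigns values to $P_0\cup\dots\cup P_j$. It is \emph{legal} if, for every gate $G$ in these layers, it contains a term of $G$ whose label is the value of $G$. We require every legal world of depth $j-1$ to contain a term of every gate in $P_j$.
\end{definition}

Call a partial assignment \emph{closed} if, for every gate $G$ that it assigns, it contains a term of $G$ whose label is the value of $G$. Put
\[
S=\prod_{j=1}^h(1+w_j)\qquad\text{and}\qquad \Delta=S+1.
\]
In a legal world, every position, and every term that the world contains, lies in a closed part of the world with at most $S$ positions. To see this, add a supporting term for each gate encountered, from the highest layer downwards.

Any world can be made legal by \emph{repairing} it. We go through the layers in increasing order, and flip each gate whose value is not supported by a term in the repaired lower layers. The flipped value is then supported, because some term is present.

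\begin{observation}\label{obs:repair}
A closed partial assignment contained in a world is still contained in it after the repair. By induction on the layer, the supporting terms of its gates are unchanged, so none of its gates is flipped.
\end{observation}

\subsection{Adding a Layer}

We want to answer a new layer of gates without revealing the distant steps of a chain. To do so, we resample the chain from some step onwards and copy the hard-to-find part of the resampled world into the real one. A term of the resampled world then becomes a term of the real world, although it does not depend on how the real chain continues.

\begin{lemma}\label{lem:plant}
Let $W$ be a random legal world of depth $j-1$, with a chain $(\xi_\tau,W_\tau)$ of length $N\ge\Delta$ and error $\eta\le(10N)^{-20}$. On an extension of the probability space, there is a random legal world $W'$ of depth $j$ with a chain of length $\lfloor N/\Delta\rfloor$ and error $\eta^{1/20}$. Its $i$th variable is $(\xi_{(i-1)\Delta+1},\dots,\xi_{i\Delta})$, and its $i$th prediction equals $W_{i\Delta}$ on the positions of $W$.
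\end{lemma}
\begin{proof}
We may assume that $\eta>0$. Put
\[
\varepsilon=\eta^{1/20}\le\frac1{10N},\qquad \delta=\sqrt\eta=\varepsilon^{10},\qquad p=\varepsilon^2,\qquad M=\lceil\varepsilon^{-3}\rceil .
\]
We write $\omega$ for the actual outcome of the original probability space. A \emph{$\sigma$-resample} is an outcome $\omega'$ drawn from that space conditioned on $\xi_{\le\sigma}(\omega')=\xi_{\le\sigma}(\omega)$. The positions of $W$ are called \emph{old}.

\paragraph{Ranks.}
An old position $v$ is \emph{$\tau$-settled} if $\Pr[W(v)\ne W_\tau(v)\mid\xi_{\le\tau}]\le\delta$. Let $K_\tau$ be the restriction of $W_\tau$ to the $\tau$-settled positions. It is determined by $\xi_{\le\tau}$. Also put $K_{N+1}=W$.

The \emph{rank} $r(v)$ is the largest $\tau\in[N]$ such that $v$ is not $\tau$-settled or $W(v)\ne W_\tau(v)$. It is $0$ if there is no such $\tau$. Thus
\begin{equation}\label{eq:stable}
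r(v)<\tau\quad\Longrightarrow\quad K_{\tau'}(v)=W(v)\ \text{ for all }\tau\le\tau'\le N+1.
\end{equation}
Given $\xi_{<\tau}$, Markov's inequality shows that $v$ fails to be $\tau$-settled with probability at most $\eta/\delta=\delta$. Also, $W(v)\ne W_\tau(v)$ with probability at most $\eta\le\delta$. A union bound over the later steps gives
\begin{align}
\Pr[r(v)>\tau\mid\xi_{\le\tau}]&\le2N\delta &&\text{for every } v,\label{eq:hidden}\\
\Pr[r(v)\ge\tau\mid\xi_{\le\tau}]&\le2N\delta &&\text{if $v$ is $\tau$-settled.}\label{eq:settled}
\end{align}

\paragraph{Plans.}
Fix a gate $G\in P_j$. For every outcome $\omega'$, choose a term of $G$ contained in $W(\omega')$, and let $b(\omega')$ be its label. Extend the term to a closed part $c(\omega')$ of $W(\omega')$ with at most $S$ positions.

Call $\omega'$ \emph{$\sigma$-clean} if no position of $c(\omega')$ has rank exactly $\sigma$. Let $\low_\sigma(\omega')$ be the part of $c(\omega')$ of rank less than $\sigma$. In both definitions, ranks are taken in $\omega'$.

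A \emph{plan} is a pair $(\sigma,b)\in[N]\times\{0,1\}$. For $\sigma\le\tau\le N+1$, its \emph{strength} at time $\tau$ is
\[
\str_\tau(\sigma,b)=\Pr_{\omega'}\big[\,\omega'\text{ is $\sigma$-clean},\ \ b(\omega')=b,\ \ \low_\sigma(\omega')\subseteq K_\tau(\omega)\,\big],
\]
where $\omega'$ is a $\sigma$-resample. For $\tau\le N$, the strength is determined by $\xi_{\le\tau}$. For $\tau=\sigma$, the last condition holds automatically by \eqref{eq:stable}. Hence
\begin{equation}\label{eq:clean}
\str_\sigma(\sigma,0)+\str_\sigma(\sigma,1)=\Pr[\omega\text{ is $\sigma$-clean}\mid\xi_{\le\sigma}].
\end{equation}

Define thresholds $\theta_\tau=p(2N+1-\tau)/N$. They decrease from $\theta_1=2p$ to $\theta_{N+1}=p$ in steps of $p/N$. Starting with no plan, we act as follows at times $\tau=1,\dots,N$.
\begin{itemize}
\item If we hold a plan whose strength at time $\tau$ is at least $\theta_\tau$, we keep it.
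\item Otherwise, we adopt a plan $(\tau,b)$ of strength at least $\theta_\tau$, preferring $b=0$. If there is none, we hold no plan.
\end{itemize}
Let $a_\tau(G)$ be the bit of the plan held after time $\tau$, or $0$ if there is none. It is determined by $\xi_{\le\tau}$. The $i$th prediction for $G$ will be $a_{i\Delta}(G)$.

\paragraph{The new world.}
Given $\omega$, draw $M$ independent $\sigma$-resamples for every $\sigma\in[N]$, all independently of each other. We call them \emph{decoys}, and use the same decoys for all gates. Start from $W(\omega)$. In a fixed order, each $\sigma$-decoy $\omega'$ writes its own value of $W$ to every position whose rank in $\omega'$ exceeds $\sigma$. Next, give each $G\in P_j$ the value $a_N(G)$. Finally, repair the result to obtain the legal world $W'$.

By \eqref{eq:hidden}, given $\omega$, a fixed position is written by some decoy with probability at most
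\[
\beta=2N^2M\delta .
\]
It remains to bound the error of the $i$th prediction. From now on, we condition on $\xi_{\le t}$, where $t=(i-1)\Delta$.

\paragraph{Old positions.}
Given $\omega$, an old position $v$ lies in a closed part of $W(\omega)$ with at most $S$ positions. If no decoy writes to this part, then $W'(v)=W(v)$ by Observation~\ref{obs:repair}. Therefore $W'(v)\ne W_{i\Delta}(v)$ with probability at most $\eta+S\beta\le\varepsilon$.

\paragraph{New gates.}
Fix $G\in P_j$. We show that a plan is adopted in time, is never dropped, and is realized by a decoy.

First, $c(\omega)$ has fewer than $\Delta$ positions, so $\omega$ is $\tau$-clean for some $\tau$ with $t<\tau\le t+\Delta$. If no plan is held after time $\tau$, then \eqref{eq:clean} gives $\Pr[\omega\text{ is $\tau$-clean}\mid\xi_{\le\tau}]<4p$. Summing over $\tau$, the probability that no plan is held after any of these $\Delta$ times is at most $4p\Delta$.

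Second, let $\tau$ be the first of these times after which a plan $(\sigma,b)$ is held, and condition on $\xi_{\le\tau}$. Consider an outcome $\omega'$ counted in $\str_\tau(\sigma,b)$. All positions of $\low_\sigma(\omega')$ are $\tau$-settled in $\omega$. By \eqref{eq:settled}, with probability at least $1-2NS\delta$ they all have rank less than $\tau$ in $\omega$. In that case, by \eqref{eq:stable}, $\omega'$ is counted at every later time, including $N+1$.

So the expected total probability of the outcomes $\omega'$ that ever cease to be counted is at most $2NS\delta$. By Markov's inequality, this total exceeds $p/N$ with probability at most $2N^2S\delta/p$. If it does not, every later strength is at least $\theta_\tau-p/N=\theta_{\tau+1}$. The plan is then kept until the end, so
\[
a_{i\Delta}(G)=a_N(G)=b\qquad\text{and}\qquad\str_{N+1}(\sigma,b)\ge p.
\]

Third, fix an outcome $\omega$ for which this holds. With probability at least $1-e^{-pM}$, some $\sigma$-decoy $\omega'$ is $\sigma$-clean, has $b(\omega')=b$, and satisfies $\low_\sigma(\omega')\subseteq W(\omega)$. The decoys are independent given $\omega$. Hence, with probability at least $1-MS\beta$, there is no $\sigma$-decoy $\omega''$ such that another decoy writes to a position of $c(\omega'')$.

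Suppose that both events occur. The positions of $c(\omega')$ of rank greater than $\sigma$ are written by $\omega'$ alone. Those of smaller rank are written by no decoy, and already have the right values. None has rank $\sigma$. Thus, before the repair, the world contains $c(\omega')$ and gives $G$ the value $b$. Together these form a closed assignment, so $W'(G)=b$ by Observation~\ref{obs:repair}.

Using $S<\Delta\le N$, $M\le2\varepsilon^{-3}$ and $N\varepsilon\le1/10$, the total error for $G$ is at most
\[
4p\Delta+\frac{2N^2S\delta}{p}+e^{-pM}+MS\beta
\ \le\ 4N\varepsilon^2+2N^3\varepsilon^8+e^{-1/\varepsilon}+8N^3\varepsilon^4\ \le\ \varepsilon. \qedhere
\]
\end{proof}

\subsection{Lower Bound}

A quantum algorithm accesses a world $W$ through the unitary $O_W$ that adds $W(v)$ to an answer register, in superposition over all positions $v$, including gates. Randomized algorithms are a special case. Let $N=N(n)$ be the length from Theorem~\ref{thm:chain}.

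\begin{theorem}\label{thm:quantum}
Fix $h\ge1$ and let $n$ be large enough. Consider a system with $h$ layers whose inputs are the outmaps of the $n$-cube, and a quantum algorithm that makes $T$ queries and outputs at most $N$ vertices. If $(T+1)\Delta^h\le N$, then there is a legal world for which the output is a witness with probability at most $1/N$.
\end{theorem}
\begin{proof}
Let $X$ be the USO of Theorem~\ref{thm:chain}. Since $\log(1/\eta)/\log N$ tends to infinity, we may assume that $\eta\le(10N)^{-4\cdot20^h}$. We can therefore apply Lemma~\ref{lem:plant} $h$ times, starting from $X$. This gives a random legal world $W$ of depth $h$, with a chain $(\xi_i,W_i)$ of length at least $T+1$ and error $\varepsilon=(10N)^{-4}$.

On the vertices, $W_i$ is the original prediction $X_{i\Delta^h}$. In particular, it is never zero there, and
\begin{equation}\label{eq:X}
\Pr[X(u)\ne W_i(u)\mid\xi_{<i}]\le\eta\le\varepsilon\qquad\text{for every vertex }u.
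\end{equation}

We use the hybrid method of Bennett, Bernstein, Brassard and Vazirani \cite{BBBV}. Consider the modified run in which the $i$th query is answered by $W_i$. Its state $\psi_i$ just before that query is determined by $\xi_{<i}$. Let $\mu_i$ be the squared norm of the part of $\psi_i$ that queries positions where $W$ and $W_i$ differ. The chain property gives $\mathbb E[\mu_i]\le\varepsilon$. The final states of the true and modified runs are at distance at most
\[
\sum_{i=1}^T\|(O_W-O_{W_i})\psi_i\|\le2\sum_{i=1}^T\sqrt{\mu_i},
\]
whose expectation is at most $2T\sqrt\varepsilon$. So the average probabilities that the two runs output a witness for $W$ differ by at most $4T\sqrt\varepsilon$.

The distribution of the output $U$ of the modified run is determined by $\xi_{\le T}$. By the chain property and \eqref{eq:X}, except with probability $2N\varepsilon$, every $u\in U$ satisfies
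\[
W(u)=W_{T+1}(u)=X(u).
\]
Then $U$ contains no sink of $W$, and the USO $X$ agrees with $W$ on $U$, so $U$ is not a witness. The true run thus succeeds with average probability at most $4T\sqrt\varepsilon+2N\varepsilon\le1/N$, and some outcome of $W$ is as required.
\end{proof}

\begin{corollary}\label{cor:quantum}
Suppose that a randomized or quantum algorithm solves \SC{} with probability at least $2/3$, using $T$ queries to the outmap and to gates of width at most $w$. Then $Tw\ge n^{\Omega(\log n/\log\log n)}$. The same holds if it may output any witness of polynomial size.
\end{corollary}
\begin{proof}
Take a single layer consisting of all gates of width at most $w$. Then $\Delta=w+2$, and Theorem~\ref{thm:quantum} forces $(T+1)(w+2)>N$.
\end{proof}

\section{An Oracle for Which Only the Promise Version Is Easy}\label{sec:oracle}

We now pass from queries to running time. Relative to an oracle $A\colon\{0,1\}^*\to\{0,1\}$, outmaps are given by circuits that may query $A$. The solutions of an instance $x$ of a \cls{TFNP} problem are padded to a common length that depends only on $|x|$.

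\begin{theorem}\label{thm:oracle}
There is an oracle $A$ with the following properties.
\begin{enumerate}
\item For every problem in $\cls{TFNP}^A$, there is a function in $\cls{FP}^A$ that maps $(x,i)$ to the $i$th bit of some solution of $x$.
\item No polynomial-time quantum algorithm with access to $A$ finds, with probability at least $2/3$, a witness for every outmap given by a circuit with access to $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the standard methods of encoding answers in the oracle with padding, and of diagonalizing in stages \cite{BGS,BI}. A \emph{finite oracle of length $\ell$} is defined on the strings of length at most $\ell$.

Encode oracle circuits so that a circuit $C$ whose encoding $\langle C\rangle$ has $k$ bits makes at most $k$ queries, each of length at most $k$. We allow encodings to be padded. The \emph{name} of $C$ is the string $1\,0^{k^2}\,1\,\langle C\rangle$, and a \emph{solution} of $C$ is a nonempty input that it accepts. We define two notions together, by induction on length.
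\begin{itemize}
\item The circuit $C$ is \emph{total} if it has a solution relative to every admissible finite oracle of length $k$.
\item An oracle, finite or not, is \emph{admissible} if it maps the name of each total circuit in its domain to the first bit of a solution of that circuit, and maps every other string in its domain that starts with $1$ to $0$.
\end{itemize}
The induction is well founded because the name of $C$ is longer than $k$. An admissible finite oracle can be extended admissibly to any greater length, with arbitrary values on the new strings that start with $0$. Those strings store outmaps: we let $s_n(v)_i=A(0\,v\,e_i)$ for $v\in\{0,1\}^n$.

We construct $A$ as the union of admissible finite oracles of increasing length. There is one stage for each polynomial-time verifier, and one for each polynomial-time quantum machine. Let $\alpha$ be the finite oracle at the start of a stage.

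\begin{enumerate}[label=\textbf{Case \arabic*:},leftmargin=*]
\item The stage belongs to a verifier $V$. Suppose that some instance $x$ has no solution relative to some admissible finite extension of $\alpha$ whose length is at least the running time of $V$ on $x$. We adopt that extension. Then $V$ does not define a problem in $\cls{TFNP}^A$.

If there is no such instance, we extend $\alpha$ in any admissible way. For an instance $x$ and an index $i$, let $C_{x,i}$ be the following circuit. It first checks whether the oracle extends $\alpha$, and accepts if not. Otherwise, it runs $V$ on $x$ and on its own input with the first and $i$th bits exchanged. Pad its encoding to at least the length of $\alpha$ and the running time of $V$ on $x$.

By assumption, $C_{x,i}$ is total. As $\alpha$ is a fixed finite object, the name of $C_{x,i}$ can be computed in polynomial time. The value of $A$ at this name is the $i$th bit of a solution of $x$. This gives the first property.

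\item The stage belongs to a quantum machine. On the natural circuit for $s_n$, it runs in time at most $n^a$ for some constant $a$. Fix $h\ge1$ with $2^h\ge a$, choose $n$ large, and put $\ell_j=(2n)^{2^j}$.

Extend $\alpha$ admissibly to length $\ell_0=2n$. Among the strings whose length lies in $(\ell_0,\ell_h]$, set all to $0$ except the bits of $s_n$ and the names of total circuits. The values that remain open form a layered system. Its input positions are the vertices of the $n$-cube, and $P_j$ consists of the names of total circuits with length in $(\ell_{j-1},\ell_j]$.

Such a circuit makes at most $\ell_{j-1}$ queries, each of length at most $\ell_{j-1}$. Its terms are the assignments to the open positions read along an accepting computation that is consistent with the fixed values. The label is the first bit of the accepted input. A computation that reads one bit of $s_n(v)$ is regarded as reading the whole position $v$.

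A legal world of depth $j$, together with the fixed values, gives an admissible oracle of length $\ell_j$. Since the circuits are total, every legal world of depth $j-1$ contains a term of every gate in $P_j$, as required of a layered system.

We have $w_j\le\ell_{j-1}$, so $\Delta^h$ is polynomial in $n$. The machine queries only strings of length at most $\ell_h$, and each of its queries can be simulated by two queries to the world. As $N(n)$ is superpolynomial, Theorem~\ref{thm:quantum} applies for large $n$. It gives a legal world on which the machine finds a witness for $s_n$ with probability less than $2/3$. We adopt the corresponding oracle of length $\ell_h$. This gives the second property. \qedhere
\end{enumerate}
\end{proof}

\begin{corollary}
Relative to $A$, every \cls{TFNP} problem is solvable in deterministic polynomial time on its instances with exactly one solution. In particular, this holds for \SU{} and for every problem in \cls{UPPAD}. On the other hand, \SC{} has no bounded-error polynomial-time quantum algorithm, and so each of \cls{UEOPL}, \cls{PPAD} and \cls{PLS} contains a problem with no such algorithm.
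\end{corollary}
\begin{proof}
If the solution is unique, the first property computes it bit by bit. This covers \SU{}, since the only solution of \SC{} on a USO is the sink. It also covers \textsc{End-of-Line} with a unique solution, which defines \cls{UPPAD} \cite{GGH}. The second property gives the hardness of \SC{}. The reduction placing this problem in \cls{UEOPL} and the inclusions of \cls{UEOPL} in \cls{PPAD} and \cls{PLS} are black-box \cite{FGMS,GHJ}, so they hold relative to $A$.
\end{proof}

\section{Future Work}

Our results separate the two versions under reductions and relative to an oracle. They do not show that $t(n)>q(n)$ for any $n$, and this numerical form of the question in \cite{M} remains open. It would also be interesting to know whether $t(n)\le q(n)^{O(1)}$. Such a bound would be compatible with our theorems, because an argument about query complexity can use all the queries made by a promise algorithm and not only its output.

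For deterministic algorithms, Theorem~\ref{thm:det} transfers any improved lower bound on $t(n)$ to algorithms with gates, up to a cube root. For randomized and quantum algorithms, our bound depends on the length of the chain in Theorem~\ref{thm:chain}. Section~\ref{sec:planting} uses no other property of that construction, so a longer chain with comparably small error would improve the bound directly.

Finally, our hard outmaps are abstract. We do not know whether a polynomial-time algorithm for linear complementarity problems with a promised P-matrix would give one for the total version, in which a nonpositive principal minor is accepted as a solution.

\end{document}
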